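\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\N{\mathcal{N}}

\begin{document}
\title{Stackelberg exact controllability of nonlocal heat equations:\\ a sharp $\log\log$ condition on the time regularity of the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stackelberg control of a heat equation with an integral term whose kernel $K(t,x,\theta)$ is square integrable in space and need not decay in time. Assume that the leader's region observes the wave equation, which always holds in dimension one. Assume also that $\|\partial_t^nK\|\le M_n$ near the final time, with $(M_n)$ nondecreasing and $\sum n^{-2}\log\log M_n<\infty$. For any distributed follower whose target approaches the desired trajectory fast enough, we prove that exact controllability has only finitely many obstructions, and none if the system is approximately controllable at an earlier time. Kernels without obstructions are open and dense in the corresponding Denjoy--Carleman spaces. The condition is sharp: if the series diverges, the sequence satisfies a mild lower bound and the controls miss a ball, a generic kernel gives approximate but not exact controllability. Under the same geometric assumption, we also prove a local semilinear result, and show that a well placed follower removes all obstructions of any time-independent kernel, provided the leader's region has a boundary of measure zero.
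\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 35K05; 35R09; 93B05; 93B07; 91A65.

\section{Introduction}

Let $\Omega\subset\R^N$ be a bounded smooth domain, $T>0$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Let $\omega\ne\emptyset$, $\O$ and $\O_d$ be open subsets of $\Omega$, and let $K\in L^\infty(0,T;L^2(\Omega\times\Omega))$. We consider
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\displaystyle y_t-\Delta y+\int_\Omega K(t,x,\theta)y(t,\theta)\,d\theta=f\chi_\omega+v\chi_\O&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and product $(\cdot,\cdot)$, and we complexify $H$ when necessary. We set $\|u\|_\omega=\|\chi_\omega u\|$ and $Q_\omega=(0,T)\times\omega$. The Dirichlet Laplacian is $A=-\Delta$. The symbol $K(t)$ also denotes the integral operator, so that $K(t)^*$ has the transposed kernel. Solutions are mild solutions, continuous with values in $H$. A trajectory is a solution $\bar y$ with $f=v=0$.

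The Stackelberg strategy, brought to partial differential equations by Lions \cite{Li} and to exact controllability in \cite{AFS}, has two stages.
\begin{enumerate}
\item Given the leader $f\in L^2(Q_\omega)$, the follower chooses the minimizer $\hat v$ of
\[
J(f;v)=\frac12\int_0^T\!\!\int_{\O_d}|y-y_d|^2\,dx\,dt+\frac\mu2\int_0^T\!\!\int_\O|v|^2\,dx\,dt,\qquad\mu>0.
\]
\item Knowing this response, the leader tries to obtain
\begin{equation}\label{goal}
y(T)=\bar y(T).
\end{equation}
\end{enumerate}
We call the system \emph{exactly controllable} if \eqref{goal} can be achieved for all $y^0\in H$ and all trajectories $\bar y$ when $y_d=\bar y$. We call it \emph{approximately controllable for the horizon $T'$} if, in the same game played on $(0,T')$, the attainable states $y(T')$ are dense in $H$. The case $\O=\emptyset$ is the usual problem with one control.

Carleman weights that depend on $x$ do not absorb the integral term, and the known results avoid this difficulty in two ways. The first is to take $K$ independent of time. Analytic kernels are treated in \cite{FLZ,LZ}, and one-dimensional kernels of rank one in \cite{MT}. In the framework of \cite{FLZ}, null controllability reduces to the Fattorini--Hautus test \cite{ELT,Ol}. Olive \cite{Ol} also describes the finitely many obstructions when the test fails, and notes that the method of \cite{MT} covers every time-independent kernel in dimension one that passes the test. Obstructions do occur, as an example of P.~G\'erard shows \cite[Section 5]{BH}.

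The second way is to make the kernel vanish. Biccari and Hern\'andez-Santamar\'ia \cite{BH} allow time dependence if $K=O(e^{-C/(T-t)})$. Djomegne and Kenne \cite{DK}, who introduced the Stackelberg problem for \eqref{eq}, assume exponential decay at both ends of $(0,T)$, together with $\O_d\cap\omega\neq\emptyset$ and $\mu$ large.

Kernels that depend on time without decaying are hard to avoid. One appears whenever an autonomous nonlocal model is linearized along a nonstationary trajectory. Another is produced by the follower: eliminating it adds to \eqref{eq} a nonlocal, time-dependent operator that does not vanish at $T$. We show that for such terms the relevant property is regularity in time, and we determine how much is needed. Infinite differentiability is not enough, whereas derivatives as large as $\exp\exp(n^a)$, $a<1$, are allowed. To our knowledge this is new even for $\O=\emptyset$ and $N=1$.

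\subsection{Main results}

Our geometric assumption concerns the leader only:
\begin{equation}\label{G}
\|u\|\le C\big(\sigma^{-1/2}\|(A-\sigma)u\|+\|u\|_\omega\big)\qquad\text{for all }u\in D(A),\ \sigma\ge1.
\end{equation}
It holds if the wave equation is observable from $\omega$ in some time, as one sees by applying Duhamel's formula to $e^{i\sqrt\sigma t}u$; see \cite{Mi}. Thus it holds for every $\omega$ if $N=1$, and under the geometric control condition of \cite{BLR} in general.

Our assumption on the kernel is that, for some $T_0\in[0,T)$, it belongs to $C^\infty([T_0,T];L^2(\Omega\times\Omega))$ and
\begin{equation}\label{LL}
\sup_{T_0\le t\le T}\|\partial_t^nK(t)\|_{L^2(\Omega\times\Omega)}\le M_n\quad(n\ge0),\qquad\sum_{n\ge1}\frac{\log\log M_n}{n^2}<\infty,
\end{equation}
for a nondecreasing sequence $M_n\ge3$. This includes kernels that are analytic in time, or Gevrey in time of any order.

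The \emph{space of obstructions} $\N$ consists of the pairs $(\rho,\psi)\in C([0,T);H)^2$ such that
\begin{equation}\label{adj}
-\rho'+(A+K^*)\rho=\chi_{\O_d}\psi,\qquad\psi'+(A+K)\psi=-\mu^{-1}\chi_\O\rho,\qquad\psi(0)=0,
\end{equation}
and $\rho=0$ in $Q_\omega$. No condition is imposed at $t=T$.

\begin{theorem}\label{T1}
Assume \eqref{G} and \eqref{LL}, and let $\mu>0$, $\O$ and $\O_d$ be arbitrary. There is a nondecreasing weight $\varpi:[0,T)\to[1,\infty)$, tending to infinity at $T$, with the following properties.
\begin{enumerate}
\item[(i)] The space $\N$ is finite dimensional and its elements are $O(\varpi^{1/2})$. It is $\{0\}$ if and only if the system is approximately controllable for some horizon $T'<T$.
\item[(ii)] Let $y^0\in H$, let $\bar y$ be a trajectory and let $\varpi(y_d-\bar y)\in L^2((0,T)\times\O_d)$. A leader with $\varpi^{3/4}f\in L^2(Q_\omega)$ that achieves \eqref{goal} exists if and only if
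\begin{equation}\label{comp}
(y^0-\bar y(0),\rho(0))=\int_0^T\!\!\int_{\O_d}(y_d-\bar y)\psi\,dx\,dt\qquad\text{for all }(\rho,\psi)\in\N.
\end{equation}
\end{enumerate}
In particular, approximate controllability for an earlier horizon implies exact controllability.
\end{theorem}

The series in \eqref{LL} marks the true threshold. Given a nondecreasing sequence $m_n\ge3$, let $X_m$ be the Banach space of kernels $K\in C^\infty([0,T];L^2(\Omega\times\Omega))$ with
\[
\|K\|_{X_m}=\sum_{n\ge0}\frac1{n!\,m_n^n}\sup_{0\le t\le T}\|\partial_t^nK(t)\|_{L^2(\Omega\times\Omega)}<\infty.
\]

\begin{theorem}\label{T2}
Fix $\mu>0$, $\O$ and $\O_d$.
\begin{enumerate}
\item[(i)] Assume \eqref{G} and $\sum n^{-2}\log\log m_n<\infty$. The kernels with $\N=\{0\}$ form an open dense subset of $X_m$, and for each of them the system is exactly controllable.
\item[(ii)] Assume that $\sum n^{-2}\log\log m_n=\infty$, that $m_n\ge e^n$, and that $\Omega\setminus(\omega\cup\O)$ contains a ball. For every $K$ in a dense $G_\delta$ subset of $X_m$, the system is approximately controllable for the horizon $T/2$ but is not exactly controllable at time $T$.
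\end{enumerate}
\end{theorem}

For $m_n=3\exp\exp(n^a)$, the first series condition holds when $0<a<1$ and the second when $a\ge1$.

The last theorem shows that the hierarchy can help. Although the follower has no interest in \eqref{goal}, the leader can use its response to reach modes that it could not influence alone.

\begin{theorem}\label{T3}
Assume \eqref{G} and $|\partial\omega|=0$. For every time-independent $K\in L^2(\Omega\times\Omega)$, there are open sets $\O\subset\Omega\setminus\overline\omega$ and $\O_d\subset\omega$, of arbitrarily small measure, such that $\N=\{0\}$ for all $\mu>0$ and $T>0$. The system is then exactly controllable.
\end{theorem}

\begin{remark}
Theorem \ref{T1} needs some geometric assumption. Let $\Omega$ be a disc and $\omega\cup\O\Subset\Omega$. A radial cutoff of the whispering gallery eigenfunctions gives an orthonormal sequence $u_n$ that vanishes in $\omega\cup\O$, with $r_n=(A-\lambda_n)u_n$ exponentially small. For $K=-\sum u_n(x)r_n(\theta)$, all the pairs $(e^{\lambda_nt}u_n,0)$ belong to $\N$. Our results do not contain those of \cite{BH,DK}, where $\omega$ is arbitrary and $K$ may be rough in time. We do not consider boundary followers.
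\end{remark}

The idea of the proof is as follows. Along imaginary time the heat equation becomes a Schr\"odinger equation, which carries the frequency $k$ into $\omega$ in a time of order $1/k$. On that time scale, $K$ is holomorphic up to an error $e^{-\kappa(k)}$. A solution that stays hidden from $\omega$ must therefore lose frequency at a rate $k'\lesssim-k\kappa(k)$. It comes down from infinite frequency in finite time when $\int^\infty dk/(k\kappa(k))<\infty$, and this is the series condition in \eqref{LL}. Resolvent conditions were used for autonomous parabolic equations in \cite{DM}. Our final compactness--uniqueness step is classical; see \cite{Ol} and its references.

Section \ref{S2} proves Theorem \ref{T1} and applies it to a semilinear equation. Sections \ref{S3} and \ref{S4} prove Theorems \ref{T2} and \ref{T3}.

\section{Exact controllability with a kernel that is regular in time}\label{S2}

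Set $z=y-\bar y$, $z^0=y^0-\bar y(0)$ and $z_d=y_d-\bar y$. Then \eqref{goal} reads $z(T)=0$.

\subsection{Characterization of the optimal control and elimination of the follower}

The functional $J(f;\cdot)$ is continuous, strictly convex and coercive. As in \cite{DK}, its Euler equation gives $\hat v=-\mu^{-1}p$ on $(0,T)\times\O$, where $z(0)=z^0$, $p(T)=0$ and
\begin{equation}\label{opt}
z'+(A+K)z=-\mu^{-1}\chi_\O p+g_1,\qquad-p'+(A+K^*)p=\chi_{\O_d}z+g_2,
\end{equation}
with $g_1=f\chi_\omega$ and $g_2=-\chi_{\O_d}z_d$. We decouple this system with the Riccati equation of Kalman--Bucy filtering (see \cite{CP}):
\begin{equation}\label{ric}
\Pi(t)=\int_0^te^{-(t-s)A}\mathcal Q(s)e^{-(t-s)A}\,ds,\qquad\mathcal Q=\mu^{-1}\chi_\O-K\Pi-\Pi K^*-\Pi\chi_{\O_d}\Pi.
\end{equation}
A contraction argument gives a local self-adjoint solution in $\mathcal L(H)$. Rewriting \eqref{ric} with the evolution operators of $A+K+\frac12\Pi\chi_{\O_d}$ and of $A+K$ gives, respectively,
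\begin{equation}\label{Pib}
\Pi(t)\ge0\quad\text{and}\quad\Pi(t)\le\mu^{-1}T\exp\big(2T\sup\|K\|\big).
\end{equation}
Hence $\Pi$ exists on $[0,T]$. By Gronwall's lemma it depends continuously on $K$ for the uniform norms. It does not depend on the horizon. We set
\[
B=K+\Pi\chi_{\O_d}.
\]

\begin{lemma}\label{dec}
Let $T'\le T$, $g_1,g_2\in L^2(0,T';H)$, $z,p\in C([0,T'];H)$ and $w=z+\Pi p$. Then \eqref{opt} is equivalent to
\begin{equation}\label{tri}
w'+(A+B)w=g_1-\Pi g_2,\qquad-p'+(A+B^*)p=\chi_{\O_d}w+g_2.
\end{equation}
\end{lemma}

\begin{proof}
The two equations for $p$ are the same. Suppose that they hold, and write them as $-p'+Ap=F$. Then $(\Pi p)'+A\Pi p=\mathcal Qp-\Pi F$. To see this, differentiate $E_n\Pi E_np$, where $E_n$ projects on the first $n$ eigenfunctions of $A$, and pass to the limit in Duhamel's formula. Thus
\[
(\Pi p)'+(A+K)\Pi p=\mu^{-1}\chi_\O p-\Pi\chi_{\O_d}w-\Pi g_2,
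\]
which is the difference between the equations for $w$ and $z$.
\end{proof}

Since $w(0)=z(0)$ and $w(T)=z(T)$, the leader's problem is the null control problem for
\begin{equation}\label{w}
w'+(A+B)w=f\chi_\omega+g,\qquad w(0)=z^0,
\end{equation}
with $g=\Pi\chi_{\O_d}z_d$. Applied to $(z,p)=(\psi,\rho)$, the lemma also shows that \eqref{adj} is equivalent to $\psi=-\Pi\rho$ and
\begin{equation}\label{rho}
-\rho'+(A+B^*)\rho=0.
\end{equation}
We identify $\N$ with the space $\N_B$ of solutions of \eqref{rho} on $[0,T)$ that vanish in $Q_\omega$. By duality, approximate controllability for the horizon $T'$ means that no nonzero solution of \eqref{rho} on $[0,T']$ vanishes in $(0,T')\times\omega$. We shall use backward uniqueness \cite{LM}: since $B$ is bounded, a solution of \eqref{rho} that vanishes at one time vanishes identically.

\subsection{Holomorphic approximation}

An \emph{Osgood function} will be a continuous nondecreasing $\kappa:[1,\infty)\to[1,\infty)$ such that
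\[
\kappa(\sigma)\le\sqrt\sigma,\qquad\int_1^\infty\frac{d\sigma}{\sigma\kappa(\sigma)}<\infty.
\]
For $L\ge1$, let $\mathcal R(L,\kappa)$ be the class of strongly measurable $B:(0,T)\to\mathcal L(H)$, bounded by $L$, with the following property. Whenever $h\le1/L$ and $[t-h,t+h]\subset[T_0,T]$, there is a holomorphic $B_h$ on the disc $|\zeta-t|<h$ such that
\[
\|B_h\|\le L\ \text{ on the disc},\qquad\|B-B_h\|\le Le^{-\kappa(1/h)}\ \text{ on }(t-h,t+h).
\]

Let $M_n\ge3$ be nondecreasing and unbounded. Put $b_n=\log\log M_n$ and $\nu(\sigma)=\#\{n\ge0:M_n\le\sigma\}$. Since $\nu=n$ on $[M_{n-1},M_n)$,
\begin{equation}\label{series}
\int_{M_0}^\infty\frac{d\sigma}{\sigma\,\nu(\sigma)\log\sigma}=\sum_{n\ge1}\frac{b_n-b_{n-1}}n=\sum_{n\ge1}\frac{b_n-b_0}{n(n+1)}.
\end{equation}

\begin{proposition}\label{reg}
Under \eqref{LL}, $B=K+\Pi\chi_{\O_d}$ belongs to $\mathcal R(L,\kappa)$ for some $L$ and some Osgood function $\kappa$. These depend only on $(M_n)$, $T$, and upper bounds for $\sup\|K\|$ and $1/\mu$.
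\end{proposition}

\begin{proof}
\textbf{Step 1: the kernel.} Replacing $M_n$ by $M_n+n$, we may assume $M_n\to\infty$. Let $h$ be so small that $\nu=\nu(1/h)\ge3$, and let $K_h$ be the Taylor polynomial of $K$ at $t$ of degree $\nu-2$. As $M_n\le1/h$ for $n<\nu$, we have $\|K_h\|\le M_0+2$ on the disc and $\|K-K_h\|\le h^{\nu-2}$ on its real diameter. This error is $e^{-\kappa_0(1/h)}$, where $\kappa_0(\sigma)=(\nu(\sigma)-2)_+\log\sigma$. By \eqref{series},
\[
\kappa(\sigma)=\min\Big\{\sqrt\sigma,\ \max\Big(1,\,2\int_{1/2}^1\kappa_0(r\sigma)\,dr\Big)\Big\}
\]
is an Osgood function, and $\kappa\le\kappa_0$ for large $\sigma$.

\textbf{Step 2: the Riccati operator.} Put $t_-=t-h$ and consider on the disc the equation
\[
\Pi_h(\zeta)=e^{-(\zeta-t_-)A}\Pi(t_-)e^{-(\zeta-t_-)A}+\int_{[t_-,\zeta]}e^{-(\zeta-\xi)A}\mathcal Q_h(\xi)e^{-(\zeta-\xi)A}\,d\xi.
\]
Here $\mathcal Q_h(\xi)$ is obtained from $\mathcal Q$ by replacing $K$, $K^*$ and $\Pi$ with $K_h(\xi)$, $K_h(\bar\xi)^*$ and $\Pi_h(\xi)$. Since $\operatorname{Re}(\zeta-t_-)>0$, the exponentials are contractions. After the substitution $\xi=t_-+r(\zeta-t_-)$, the integrand is holomorphic in $\zeta$. For small $h$, the equation therefore has a solution, by contraction, among holomorphic functions bounded by $\sup\|\Pi\|+1$. Subtracting \eqref{ric} on the real diameter gives
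\[
\sup\|\Pi-\Pi_h\|\le Ch\big(\sup\|K-K_h\|+\sup\|\Pi-\Pi_h\|\big).
\]
Thus $B_h=K_h+\Pi_h\chi_{\O_d}$ has the required properties if $L$ is large.
\end{proof}

\subsection{A weighted inequality}

In the rest of this section we assume \eqref{G}. The first lemma is the standard passage from a resolvent estimate to Schr\"odinger observability \cite{BZ,Mi}.

\begin{lemma}\label{sch}
There are $R_0\ge2$ and $C$ such that, if $0<\tau\le1$ and $u$ has spectral support in $[R_0/\tau^2,\infty)$, then $\|u\|\le C\max_{|r|\le\tau}\|e^{-irA}u\|_\omega$.
\end{lemma}

\begin{proof}
We may assume $u\in D(A)$. Put $\Lambda=R_0/\tau^2$, fix a nonzero $\beta\in C_c^\infty(-1,1)$ and set $F(\sigma)=\int e^{ir\sigma}\beta(r/\tau)e^{-irA}u\,dr$. Then
\[
\|F(\sigma)\|\le C\big(\Lambda^{-1/2}\|(A-\sigma)F(\sigma)\|+\|F(\sigma)\|_\omega\big)\qquad(\sigma\in\R),
\]
by \eqref{G} if $\sigma\ge\Lambda/2$ and by the spectral theorem otherwise. Plancherel's theorem gives $\|u\|\le CR_0^{-1/2}\|u\|+C\max_{|r|\le\tau}\|e^{-irA}u\|_\omega$. It remains to take $R_0$ large.
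\end{proof}

We fix $R=32R_0$. The next estimate is the main ingredient.

\begin{lemma}\label{loc}
Given $L\ge1$, there are $\alpha,h_1\in(0,1)$ and $C_1$ with the following property. Let $h\le h_1$, $1\le\kappa\le1/h$ and $\lambda=R/h^2$. Let $\mathcal B_h$ be holomorphic and bounded by $L$ on $D=\{|\zeta|<h\}$, and let $\|\mathcal B-\mathcal B_h\|\le Le^{-\kappa}$ on $(-h,h)$. If $U'+(A-\lambda+\mathcal B)U=0$ on $[-h,h]$, then
\[
\|U(0)\|\le C_1\big(e^{-\alpha\kappa}S+e^\kappa I\big),\qquad S=\max_{[-h,h]}\|U\|,\quad I^2=\frac1h\int_{-h}^h\|U\|_\omega^2\,ds.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a holomorphic solution close to $U$.} For $\operatorname{Re}\zeta\ge0$, the operators
\[
E_+(\zeta)=e^{-\zeta(A-\lambda)}\mathbf 1_{[\lambda,\infty)}(A),\qquad E_-(\zeta)=e^{\zeta(A-\lambda)}\mathbf 1_{[0,\lambda)}(A)
\]
are contractions. Consider on $D$ the equation
\begin{align*}
V(\zeta)={}&E_+(\zeta+h)U(-h)-\int_{[-h,\zeta]}E_+(\zeta-\xi)\mathcal B_h(\xi)V(\xi)\,d\xi\\
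&+E_-(h-\zeta)U(h)+\int_{[\zeta,h]}E_-(\xi-\zeta)\mathcal B_h(\xi)V(\xi)\,d\xi.
\end{align*}
If $8hL\le1$, the integral terms define an operator of norm at most $1/2$ on bounded holomorphic functions. So there is a holomorphic solution, and $\|V\|\le4S$. On $(-h,h)$, Duhamel's formula shows that $U$ satisfies the same equation with $\mathcal B$ in place of $\mathcal B_h$. Hence
\begin{equation}\label{close}
\|U-V\|\le4hLe^{-\kappa}S\le e^{-\kappa}S\quad\text{on }(-h,h).
\end{equation}
Moreover $V'+(A-\lambda+\mathcal B_h)V=0$ holds against each eigenfunction of $A$. We may therefore use Duhamel's formula for $V$ along segments of $D$.

\textbf{Step 2: propagation of smallness.} There are universal $C$ and $\alpha\in(0,1)$ such that every holomorphic $F:D\to H$ bounded by $S'$ satisfies
\[
\sup_{|\zeta|\le h/2}\|F\|\le C\Big(\frac1h\int_{-h}^h\|F\|^2ds\Big)^{\alpha/2}S'^{\,1-\alpha}.
\]
Indeed, rescale to $h=1$. The Cauchy and Sobolev inequalities give $\sup_{[-1/2,1/2]}\|F\|^2\le CS'\|F\|_{L^2(-1,1)}$, and the two-constants theorem applies in $D\setminus[-1/2,1/2]$. Taking $F=\chi_\omega V$ and using \eqref{close} and Young's inequality, we get
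\begin{equation}\label{small}
\sup_{|\zeta|\le h/2}\|V(\zeta)\|_\omega\le C(I+e^{-\kappa}S)^\alpha S^{1-\alpha}\le C(e^{-\alpha\kappa}S+e^\kappa I).
\end{equation}

\textbf{Step 3: observation in imaginary time.} Let $s_1$ maximize $e^{-\lambda s/4}\|V(s)\|$ on $[0,h/2]$, and put $V_1=V(s_1)$. Then $\|V(0)\|\le e^{-\lambda s_1/4}\|V_1\|$. If $s_1>h/4$, this gives $\|V(0)\|\le4Se^{-R/(16h)}\le4Se^{-\kappa}$, and \eqref{close} ends the proof.

Suppose that $s_1\le h/4$, so that $\|V(s_1+s)\|\le e^{\lambda s/4}\|V_1\|$ for $0\le s\le h/4$. With $P_0=\mathbf 1_{[0,\lambda/2)}(A)$, we have
\[
P_0V_1=e^{\frac h4(A-\lambda)}P_0V(s_1+h/4)+\int_0^{h/4}e^{s(A-\lambda)}P_0(\mathcal B_hV)(s_1+s)\,ds.
\]
Since $\|e^{s(A-\lambda)}P_0\|\le e^{-\lambda s/2}$, it follows that
\[
\|P_0V_1\|\le\big(e^{-\lambda h/16}+4L/\lambda\big)\|V_1\|.
\]
The segment $s_1+i[-h/4,h/4]$ lies in $\{|\zeta|\le h/2\}$. On it, Gronwall's lemma gives
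\[
\|V(s_1+ir)-e^{-ir(A-\lambda)}V_1\|\le(e^{Lh}-1)\|V_1\|.
\]
Apply Lemma \ref{sch} to $(1-P_0)V_1$ with $\tau=h/4$, noting that $R_0/\tau^2=\lambda/2$. We obtain
\[
\|V_1\|\le C\sup_{|\zeta|\le h/2}\|V(\zeta)\|_\omega+C\big(e^{-\lambda h/16}+4L/\lambda+e^{Lh}-1\big)\|V_1\|.
\]
The last term is absorbed if $h_1$ is small. We conclude with \eqref{small}, \eqref{close} and $\|V(0)\|\le\|V_1\|$.
\end{proof}

We now define the weights. Let $\kappa$ be an Osgood function, $b=(T-T_0)/2$ and $T_1=T-b/2$. For small $c>0$ and $0<s\le b$, define $\gamma=\gamma_c$ and $\phi=\phi_c$ by
\[
\int_{\gamma(s)}^\infty\frac{d\sigma}{\sigma\kappa(\sigma/2)}=cs,\qquad\phi(s)=R\int_s^b\gamma(r)^2\,dr,
\]
and put $\phi(s)=0$ for $s>b$. This is where the convergence of the integral is used. The function $\gamma$ decreases from $+\infty$, and $\gamma_c(b)\to\infty$ as $c\to0$. From $\gamma'=-c\gamma\kappa(\gamma/2)$ and $\kappa(\sigma)\le\sqrt\sigma$ we obtain, on $(0,b)$,
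\begin{equation}\label{phi}
0<(1/\gamma)'\le c,\qquad\phi''=2Rc\,\gamma^2\kappa(\gamma/2),\qquad\phi(s)=\frac Rc\int_{\gamma(b)}^{\gamma(s)}\frac{\sigma\,d\sigma}{\kappa(\sigma/2)}\ge\gamma(s)^{3/2}-C.
\end{equation}
Since $\gamma_c(s)$ depends only on $cs$, a change of variable also gives
\begin{equation}\label{half}
\phi_{2c}\le\tfrac12\phi_c+C.
\end{equation}

\begin{proposition}\label{carl}
Given $L$ and $\kappa$, there is $c_0>0$ such that for each $c\in(0,c_0]$ the following holds with a constant $C$. If $B\in\mathcal R(L,\kappa)$, $T-b/4<T'\le T$ and $\rho$ solves \eqref{rho} on $[0,T')$, then
\begin{equation}\label{main}
\sup_{0\le t<T'}e^{-\phi(T'-t)}\|\rho(t)\|\le C\Big(\|\rho(T_1)\|+\big\|e^{-\frac34\phi(T'-\cdot)}\rho\big\|_{L^2((0,T')\times\omega)}\Big).
\end{equation}
The constant does not depend on $B$, $T'$ or $\rho$.
\end{proposition}

\begin{proof}
Since $\kappa$ is unbounded, we can choose $\gamma_0\ge\max(2,L,1/h_1)$ with $C_1e^{-\alpha\kappa(\gamma_0)/2}\le1/2$. Then choose $c_0\le\alpha/(8R)$ with $\gamma_{c_0}(b)\ge\gamma_0$.

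We may assume that $\rho$ is continuous on $[0,T']$. The general case follows by applying the result with $T''<T'$ and letting $T''\uparrow T'$, because $\phi$ is nonincreasing. Set $u(s)=\rho(T'-s)$. For $s\ge b/2$, the energy estimate gives $\|u(s)\|\le C\|\rho(T_1)\|$.

The function $e^{-\phi}\|u\|$ tends to $0$ at $s=0$, so it attains its maximum at some $s_0>0$. If $s_0\ge b/2$, we are done. Otherwise put
\[
\gamma_*=\gamma(s_0),\qquad h=1/\gamma_*,\qquad\kappa_*=\kappa(\gamma_*),\qquad\lambda=R/h^2=-\phi'(s_0).
\]
By the first inequality in \eqref{phi}, $h\le s_0/2$, so $[s_0-h,s_0+h]\subset(0,b)$. The same inequality gives $\gamma\le2\gamma_*$ on this interval. There we have $\phi''\le8Rc\gamma_*^2\kappa_*$, and Taylor's formula yields
\begin{equation}\label{tay}
\phi(s)-\phi(s_0)+\lambda(s-s_0)\le4Rc\kappa_*\le\alpha\kappa_*/2.
\end{equation}
Apply Lemma \ref{loc} to $U(s)=e^{\lambda s}u(s_0+s)$, with $\mathcal B(s)=B(T'-s_0-s)^*$ and $\mathcal B_h(\zeta)=B_h(T'-s_0-\bar\zeta)^*$. By the choice of $s_0$ and \eqref{tay}, $S\le e^{\alpha\kappa_*/2}\|u(s_0)\|$. The term containing $S$ is thus absorbed, and
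\[
\|u(s_0)\|\le2C_1e^{\kappa_*}I.
\]
By \eqref{tay} again, for $|s-s_0|\le h$,
\[
\lambda(s-s_0)-\phi(s_0)\le-\tfrac34\phi(s)+\kappa_*+\tfrac14R\gamma_*-\tfrac14\phi(s_0).
\]
Therefore
\[
e^{-\phi(s_0)}\|u(s_0)\|\le2C_1\gamma_*^{1/2}e^{2\kappa_*+R\gamma_*/4-\phi(s_0)/4}\,\big\|e^{-\frac34\phi}u\big\|_{L^2((0,b)\times\omega)}.
\]
The factor in front of the last norm is bounded, since $\phi(s_0)\ge\gamma_*^{3/2}-C$.
\end{proof}

From now on $c=c_0/2$ and
\[
\varpi(t)=e^{\phi_c(T-t)}.
\]
Using \eqref{main} with $2c$, and then \eqref{half}, we find
\begin{equation}\label{growth}
\|\rho(t)\|\le C\varpi(t)^{1/2}\|\rho(T_1)\|\qquad\text{for }\rho\in\N_B.
\end{equation}

\subsection{Observability and null controllability}

Until the proof of Theorem \ref{T1}, $B$ is any element of $\mathcal R(L,\kappa)$.

\begin{lemma}\label{cpt}
Let $B_n\in\mathcal R(L,\kappa)$ converge uniformly to $B$, and let $T_n\le T$ tend to $T$. Let $\rho_n$ solve \eqref{rho} for $B_n$ on $[0,T_n)$, with $\|\rho_n(T_1)\|=1$, and assume that the last norm in \eqref{main}, taken with $T'=T_n$, tends to $0$. Then a subsequence converges, locally uniformly on $[0,T)$, to some $\rho\in\N_B$ with $\|\rho(T_1)\|=1$.
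\end{lemma}

\begin{proof}
By \eqref{main}, $\rho_n$ is eventually bounded in $C([0,t];H)$ for each $t<T$. By parabolic smoothing, the same is true in $H^1(0,t;H)\cap L^\infty(0,t;H_0^1(\Omega))$. We apply the Arzel\`a--Ascoli theorem and a diagonal argument, and pass to the limit in the equation and in the observation.
\end{proof}

\begin{proposition}\label{obs}
The space $\N_B$ is finite dimensional. There is a linear map $\pi$, from the solutions of \eqref{rho} on $[0,T)$ into $\N_B$, such that
\begin{equation}\label{obsi}
\sup_{0\le t<T}\varpi(t)^{-1}\|(\rho-\pi\rho)(t)\|\le C\|\varpi^{-3/4}\rho\|_{L^2(Q_\omega)}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{growth}, $\|\rho(T_1)\|$ is a norm on $\N_B$. Its unit sphere is compact by Lemma \ref{cpt}, so the dimension is finite. Define $\pi\rho\in\N_B$ by requiring $(\rho-\pi\rho)(T_1)$ to be orthogonal to the values at $T_1$ of all elements of $\N_B$. Note that $\rho-\pi\rho=\rho$ in $Q_\omega$. We have
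\[
\|(\rho-\pi\rho)(T_1)\|\le C\|\varpi^{-3/4}\rho\|_{L^2(Q_\omega)}.
\]
Otherwise Lemma \ref{cpt} would give an element of $\N_B$ whose value at $T_1$ is a unit vector orthogonal to itself. Now apply \eqref{main} to $\rho-\pi\rho$.
\end{proof}

\begin{lemma}\label{decay}
If $w'+(A+B)w=F$ on $[0,T]$ and $w(T)=0$, then
\[
\sup_{t<T}\varpi^{2/3}\|w\|\le C\big(\|w(0)\|+\|\varpi^{3/4}F\|_{L^2(Q)}\big).
\]
\end{lemma}

\begin{proof}
We use the convexity argument of \cite{LM}. Let $\Psi(t)=\frac34\phi(T+\varepsilon-t)$. By \eqref{phi}, there is $T_2\in(T_1,T)$ such that $\Psi''\ge2L^2+1$ on $[T_2,T]$ for all small $\varepsilon>0$. Let $\beta$ be smooth, with $\beta(T_2)=0$ and $\beta=1$ near $T$. The function $V=e^\Psi\beta w$ belongs to $H^1(T_2,T;H)\cap L^2(T_2,T;D(A))$ and vanishes at both ends. With integrals over $(T_2,T)$,
\begin{align*}
\int\Psi''\|V\|^2&=2\int(V',(A-\Psi')V)\le\int\|V'+(A-\Psi')V\|^2\\
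&\le2L^2\int\|V\|^2+2\int e^{2\Psi}\|\beta F+\beta'w\|^2.
\end{align*}
Letting $\varepsilon\to0$ and using the energy estimate away from $T$, we bound $\|\varpi^{3/4}w\|_{L^2(Q)}$ by the right-hand side in the statement. Finally $\varpi'/\varpi\le C\varpi^{1/6}$ by \eqref{phi}, so
\[
\frac d{dt}\big(\varpi^{4/3}\|w\|^2\big)\le C\varpi^{3/2}\big(\|w\|^2+\|F\|^2\big).
\]
It remains to integrate in time.
\end{proof}

\begin{proposition}\label{nc}
Let $z^0\in H$ and $\varpi g\in L^2(Q)$, and put $\Lambda(\rho)=(z^0,\rho(0))+\int_0^T(g,\rho)\,dt$. There is $f$ with $\varpi^{3/4}f\in L^2(Q_\omega)$ for which the solution of \eqref{w} vanishes at $T$ if and only if $\Lambda=0$ on $\N_B$. In that case $f$ can be chosen linearly in $(z^0,g)$, with
\[
\|\varpi^{3/4}f\|_{L^2(Q_\omega)}+\sup_{t<T}\varpi^{2/3}\|w\|\le C\big(\|z^0\|+\|\varpi g\|_{L^2(Q)}\big).
\]
\end{proposition}

\begin{proof}
Suppose that such an $f$ exists, and let $\rho\in\N_B$. Then $(w(t),\rho(t))=(z^0,\rho(0))+\int_0^t(g,\rho)$. The left-hand side is $O(\varpi^{-1/6})$ by Lemma \ref{decay} and \eqref{growth}. Hence $\Lambda(\rho)=0$.

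Conversely, let $\Lambda=0$ on $\N_B$. For a solution $\rho$ of \eqref{rho} on $[0,T]$, \eqref{obsi} gives
\[
|\Lambda(\rho)|=|\Lambda(\rho-\pi\rho)|\le C\big(\|z^0\|+\|\varpi g\|_{L^2(Q)}\big)\|\varpi^{-3/4}\rho\|_{L^2(Q_\omega)}.
\]
Apply the Riesz theorem in the closure in $L^2(Q_\omega)$ of the functions $\varpi^{-3/4}\rho$. It provides $\tilde f$, linear and bounded in the data, with $\Lambda(\rho)=-\int_{Q_\omega}\varpi^{-3/4}\tilde f\rho$. For $f=\varpi^{-3/4}\tilde f$ we get $(w(T),\rho(T))=0$ for all $\rho(T)\in H$. The bound on $w$ follows from Lemma \ref{decay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Proposition \ref{reg}, the above results apply to $B=K+\Pi\chi_{\O_d}$. For $g=\Pi\chi_{\O_d}z_d$ and $\psi=-\Pi\rho$, the equation $\Lambda(\rho)=0$ is \eqref{comp}. This proves (ii). The first assertions of (i) are Proposition \ref{obs} and \eqref{growth}.

If the system is approximately controllable for a horizon $T'<T$, each $\rho\in\N_B$ vanishes on $[0,T']$, hence everywhere. If there is no such horizon, there are $T_n\uparrow T$ and nonzero solutions $\rho_n$ on $[0,T_n]$ that vanish in $\omega$. By \eqref{main}, $\rho_n(T_1)\ne0$, and Lemma \ref{cpt} gives $\N_B\ne\{0\}$.
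\end{proof}

\begin{remark}\label{large}
Assume \eqref{G} and \eqref{LL}. If $\N=\{0\}$ without a follower, then $\N=\{0\}$ for any $\O$, $\O_d$ and all large $\mu$. Indeed, $B\to K$ as $\mu\to\infty$ by \eqref{Pib}, and Proposition \ref{reg} and Lemma \ref{cpt} apply.
\end{remark}

\subsection{The semilinear case}

With the same boundary condition and the same cost, we now consider
\begin{equation}\label{semi}
y_t-\Delta y+\int_\Omega K(x,\theta)G(y(t,\theta))\,d\theta=f\chi_\omega+v\chi_\O,\qquad y(0)=y^0.
\end{equation}

\begin{theorem}\label{T4}
Assume \eqref{G}. Let $K\in L^\infty(\Omega\times\Omega)$, and let $G$ be real analytic with $G'$ and $G''$ bounded. Let $\bar y$ be a trajectory of \eqref{semi}, and assume that $\N=\{0\}$ for the kernel $\bar K=K(x,\theta)G'(\bar y(t,\theta))$. There are a weight $\varpi$ and $\delta>0$ such that, if
\[
\|y^0-\bar y(0)\|+\|\varpi(y_d-\bar y)\|_{L^2((0,T)\times\O_d)}\le\delta,
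\]
then, for some $f\in L^2(Q_\omega)$, the cost $J(f;\cdot)$ has a unique minimizer and the corresponding state satisfies \eqref{goal}.
\end{theorem}

\begin{proof}
\textbf{Step 1: regularity of $\bar K$.} Since $KG(\bar y)\in L^\infty(Q)$, we have $\bar y(t)\in W_0^{1,q}(\Omega)$ for $t>0$ and $N<q<\infty$. The map $y\mapsto KG(y)$ is analytic from $C(\overline\Omega)$ to $L^q(\Omega)$. Solutions of autonomous semilinear parabolic equations with an analytic nonlinearity are analytic for positive times \cite[Section 3.4]{He}. So $t\mapsto\bar y(t)\in C(\overline\Omega)$ is analytic on $(0,\infty)$, and $\bar K$ satisfies \eqref{LL} with $T_0=T/2$. Let $\varpi$, $\Pi$ and $B$ be associated with $\bar K$.

\textbf{Step 2: a fixed point.} The first order optimality system is \eqref{opt} for $\bar K$, with $g_1=f\chi_\omega+F_1$, $g_2=-\chi_{\O_d}z_d+F_2$ and
\[
F_1=-K\big[G(\bar y+z)-G(\bar y)-G'(\bar y)z\big],\qquad F_2=-\big[G'(\bar y+z)-G'(\bar y)\big]K^*p.
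\]
Let $Y$ be the space of continuous pairs $(z,p)$ with finite norm $\sup\varpi^{2/3}(\|z\|+\|p\|)$. The operators $K$ and $K^*$ map $L^1$ into $L^\infty$, and $\varpi\cdot\varpi^{-4/3}\le1$. Hence $(z,p)\mapsto\varpi(F_1,F_2)\in L^2(Q)^2$ vanishes at $0$ and is $Cr$-Lipschitz on the ball of radius $r$ of $Y$.

For given $z^0,z_d,F_1,F_2$, solve \eqref{tri} with $p(T)=0$ and the control of Proposition \ref{nc}. Since $\varpi$ is nondecreasing and $\|p(t)\|\le C\int_t^T(\|w\|+\|g_2\|)$, the pair $(w-\Pi p,p)$ lies in $Y$. It depends linearly and boundedly on the weighted data. For small $\delta$, the contraction principle gives a solution of the optimality system with $z(T)=0$ and $\sup\|p\|\le C\delta$.

\textbf{Step 3: optimality.} Let $\hat v=-\mu^{-1}p\chi_\O$, with state $y$. Let $y+e$ be the state for another control $v$. Then $\sup\|e\|\le C\|v-\hat v\|_{L^2}$ because $G$ is Lipschitz, and $r=G(y+e)-G(y)-G'(y)e$ satisfies $|r|\le Ce^2$. Testing the equation of $e$ with $p$ gives
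\[
J(f;v)-J(f;\hat v)\ge\frac\mu2\|v-\hat v\|_{L^2}^2-\int_0^T(p,Kr)\,dt\ge\Big(\frac\mu2-C\delta\Big)\|v-\hat v\|_{L^2}^2.
\]
Thus $\hat v$ is the unique minimizer if $\delta$ is small.
\end{proof}

For example, take $K=e^{-|x-\theta|^2}$ and $G=\tanh$. Without a follower, an obstruction satisfies $G'(\bar y)K^*\rho=0$ in $Q_\omega$. The Gaussian convolution of $\rho(t)$ is entire and vanishes in $\omega$, so $\rho=0$. By Remark \ref{large}, Theorem \ref{T4} applies to any given trajectory once $\mu$ is large.

\section{Exact controllability with a generic kernel}\label{S3}

\subsection{Approximate controllability and the convergent case}

\begin{proposition}\label{ac}
In every space $X_m$, the kernels for which the system is approximately controllable for the horizon $T/2$ form a dense $G_\delta$ set.
\end{proposition}

\begin{proof}
Take zero data and a dense sequence $(y_j)$ in $H$. The set in question is
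\[
\bigcap_{j,n}\bigcup_f\{K:\|y(T/2)-y_j\|<1/n\},
\]
which is a $G_\delta$ because $B$ depends continuously on $K$.

For density we use a classical device on operator ranges (compare \cite{FW}). Let $K_0\in X_m$ and $t_0=T/4$. The operator
\[
\mathcal C:H_0^1(\Omega)^2\to L^2(\omega),\qquad\mathcal C(\rho,\psi)=\big(\chi_{\O_d}\psi-K_0(t_0)^*\rho\big)\big|_\omega,
\]
is compact. So there is an orthonormal family $(e_{ij})_{i,j\ge1}$ in $L^2(\omega)$ with $\sum\|\mathcal C^*e_{ij}\|<\infty$. Every $g$ in the range of $\mathcal C$ satisfies $\sum|(g,e_{ij})|<\infty$. Let $g_i=\sum_je_{ij}/j$, extended by zero, let $(\varphi_i)$ be an orthonormal basis of $H$, and set $K_1=\sum_i2^{-i}\varphi_i(x)g_i(\theta)$. Since $(K_1^*u,e_{ij})=2^{-i}(u,\varphi_i)/j$, the function $K_1^*u$ is in the range of $\mathcal C$ only if $u=0$.

Let $K=K_0+\varepsilon K_1$ with $\varepsilon\ne0$, and let $(\rho,\psi)$ solve \eqref{adj} on $[0,T/2]$ with $\rho=0$ in $\omega$. The first equation gives $K^*\rho=\chi_{\O_d}\psi$ in $\omega$, at all times by continuity. Both $\rho(t_0)$ and $\psi(t_0)$ lie in $H_0^1(\Omega)$, so $K_1^*\rho(t_0)$ is in the range of $\mathcal C$. Hence $\rho(t_0)=0$, and $\rho=0$.
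\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
A bounded subset of $X_m$ satisfies \eqref{LL} with $T_0=0$ and a single sequence $M_n=Cn!\,m_n^n$, because $\log\log M_n\le\log\log m_n+C\log(n+2)$. By Proposition \ref{reg} and Lemma \ref{cpt}, the set of kernels with $\N\ne\{0\}$ is closed. Its complement is dense by Proposition \ref{ac} and Theorem \ref{T1}(i). Exact controllability follows from Theorem \ref{T1}(ii).
\end{proof}

\subsection{The divergent case}

\begin{proposition}\label{bad}
Under the assumptions of Theorem \ref{T2}(ii), there is a dense set of $K\in X_m$ for which \eqref{adj} has a solution on $[0,T]$ with $\rho=0$ in $Q_\omega$ and $\rho(0)\ne0$.
\end{proposition}

The solution is a relay of wave packets, each overtaken by one of lower frequency. Such relays are familiar from counterexamples to unique continuation, as in \cite{Me}. The packets are the oscillating Gaussians used in \cite{FZ}. The divergence of the series is what lets the relay last for a time $T$ at arbitrarily high frequencies.

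\begin{proof}
\textbf{Step 1: reduction.} Let $K_0\in X_m$, and let $P_q$ be the orthogonal projection of $H$ onto the polynomials of degree less than $2q$. Each set $\partial_t^nK_0([0,T])$ is compact in $L^2(\Omega\times\Omega)$, so $P_qK_0\to K_0$ in $X_m$ by dominated convergence. We may therefore assume $K_0=P_qK_0$. Then
\begin{equation}\label{kill}
K_0(t)^*\partial_{x_1}^{2q}g=0\qquad\text{for all }g\in C_c^\infty(\Omega).
\end{equation}
After a translation, $\{|x|\le2r\}\subset\Omega\setminus(\omega\cup\O)$. Fix a radial $\eta\in C_c^\infty(\{|x|<2r\})$ equal to $1$ for $|x|\le r$. Fix also $\beta:\R\to[0,1]$ with $\beta=1$ on $(-\infty,1]$, $\beta=0$ on $[2,\infty)$ and $|\beta^{(n)}|\le C^nn!^2$. In this proof, $C$ depends only on $N,q,r,\eta,\beta$.

\textbf{Step 2: the relay.} Let $a$ be a large number, fixed in Step 4, and put
\[
\nu(\sigma)=\#\{n\ge0:m_n\le\sigma\},\qquad k_j=8^j,\qquad\nu_j=\nu(k_j^a),\qquad\delta_j=\frac1{aj\nu_j}.
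\]
We use indices $j\ge j_0$, with $j_0$ large depending on $a$ and $m$. Since $\nu(\sigma)\le1+\log\sigma$, we then have $\nu_{j-1}\ge1$ and $k_j^{-1/2}\le\delta_{j+1}\le\delta_j\le\delta_{j-1}\le1$. Moreover
\[
\int_{k_j^a}^{k_{j+1}^a}\frac{d\sigma}{\sigma\,\nu(\sigma)\log\sigma}\le a\delta_j,
\]
so $\sum\delta_j=\infty$ by \eqref{series}. Choose $j_1$ with $\sum_{j_0}^{j_1}\delta_j\ge T$, and set $s_{j_1+1}=0$ and $s_j=s_{j+1}+\delta_j$. The intervals $I_j=[s_{j+1},s_j]$, $j_0\le j\le j_1$, cover $[0,T]$. Define
\[
\tau_j(s)=s-s_{j+1}+\delta_j,\qquad\xi_j(s)=\frac{2k_j\delta_j}{\tau_j(s)},\qquad\ell_j=c_j+\tau_j\xi_j^2,
\]
where the constants $c_j$ are chosen so that $\ell_j(s_j)=\ell_{j-1}(s_j)$. The function
\[
U_j(s,x)=\tau_j^{-N/2}\exp\Big(\ell_j-\frac{|x|^2}{4\tau_j}\Big)\cos\Big(\xi_jx_1-\frac{j\pi}2\Big)
\]
solves the heat equation, being a combination of the heat kernels centred at $(\pm4ik_j\delta_j,0,\dots,0)$. Consecutive functions $U_j$ have opposite parities in $x_1$.

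Let $\beta_j(s)=\beta(k_j(s-s_j))\,\beta(k_j(s_{j+1}-s))$. This function equals $1$ within distance $1/k_j$ of $I_j$, and its support meets no intervals other than $I_{j-1},I_j,I_{j+1}$. On its support, $\delta_j/2\le\tau_j\le3\delta_j$ and $0.9k_j\le\xi_j\le2.2k_j$. Since $\ell_j'=-\xi_j^2$, we have $\ell_{j-1}'-\ell_j'\ge k_j^2/2$ where the supports of $\beta_{j-1}$ and $\beta_j$ overlap. Consequently, for $i=j\pm1$,
\begin{equation}\label{dom}
\ell_i\le\ell_j\ \text{ on }I_j\cap\operatorname{supp}\beta_i,\qquad\ell_i\le\ell_j-k_j\ \text{ on }I_j\cap\operatorname{supp}\beta_i'.
\end{equation}
Now set
\[
u=\partial_{x_1}^{2q}\sum_j\beta_j\eta U_j,\qquad F=u_s-\Delta u=\partial_{x_1}^{2q}\sum_j\big(\beta_j'\eta U_j-\beta_j[\Delta,\eta]U_j\big),
\]
and, for $0\le s\le T$,
\[
K_1(T-s,x,\theta)=-\frac{u(s,x)F(s,\theta)}{\|u(s)\|^2}.
\]
Step 3 shows that $u(s)\ne0$. We have $K_1^*u=-F$ and, by \eqref{kill}, $K_0^*u=0$. As $u$ vanishes in $\omega\cup\O$, the pair $\rho(t)=u(T-t)$, $\psi=0$ has the required properties for $K_0+K_1$. It remains to show that $K_1$ is small in $X_m$.

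\textbf{Step 3: derivatives of $K_1$.} Fix $s_*\in I_j$ and write
\[
k=k_j,\qquad E=e^{\ell_j(s_*)},\qquad\varepsilon_j=e^{-c_*/\delta_{j-1}},\qquad c_*=\min(1,r^2/12).
\]
By Poincar\'e's inequality and the orthogonality due to parity,
\begin{equation}\label{low}
\|u(s_*)\|\ge C^{-1}\|\eta U_j(s_*)\|\ge k^{-C}E.
\end{equation}
For the second inequality it suffices to integrate over $|x|\le10/k$.

Let $s_*\in\operatorname{supp}\beta_i$. For $|x|\le2r$ and complex $s$ with $|s-s_*|\le k^{-3}$, the exponents of the two heat kernels forming $U_i$ have $s$-derivatives $O(k^2)$. For such $s$ and $x$, and $|\mathbf n|\le2q+1$, it follows that
\[
|\partial_x^{\mathbf n}U_i(s,x)|\le k^C\exp\Big(\ell_i(s_*)-\frac{|x|^2}{4\tau_i(s_*)}\Big).
\]
By \eqref{dom}, the exponential is at most $E$. It is at most $\varepsilon_jE$ if $|x|\ge r$ or $s_*\in\operatorname{supp}\beta_i'$. Cauchy's estimates and Leibniz's rule now give
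\begin{equation}\label{up}
\|\partial_s^nu(s_*)\|\le n!^2k^{C(n+1)}E,\qquad\|\partial_s^nF(s_*)\|\le n!^2k^{C(n+1)}\varepsilon_jE.
\end{equation}
To estimate the quotient, use the quantity $[g]_\varrho=\sum_n\varrho^n\|g^{(n)}(s_*)\|/n!^2$, which is submultiplicative by Leibniz's rule. By \eqref{low} and \eqref{up}, $d(s)=\|u(s)\|^2/\|u(s_*)\|^2$ satisfies $[d]_\varrho\le k^C$ for some $\varrho=k^{-C}$. Since $d(s_*)=1$, dividing $\varrho$ by $2k^C$ gives $[d-1]_\varrho\le1/2$. The Neumann series then gives $[1/d]_\varrho\le2$. Hence there is $C_*\ge1$, independent of $a$ and $j_0$, such that
\[
\|\partial_t^nK_1(t)\|_{L^2(\Omega\times\Omega)}\le n!^2k_j^{C_*(n+1)}\varepsilon_j\qquad(T-t\in I_j,\ n\ge0).
\]

\textbf{Step 4: the norm of $K_1$.} Since $n!\le n^n\le m_n^{n/2}$,
\[
\|K_1\|_{X_m}\le\sum_{j\ge j_0}\varepsilon_jk_j^{C_*}\sum_{n\ge0}\big(k_j^{C_*}m_n^{-1/2}\big)^n.
\]
In the inner sum, the terms with $m_n>k_j^{3C_*}$ are at most $2^{-n}$. If $a\ge6C_*$, the other terms have $n<\nu_{j-1}$, and their sum is at most $k_j^{C_*\nu_{j-1}}$. So the $j$-th term of the outer sum is at most
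\[
\exp\Big(\nu_{j-1}\big(3C_*j\log8-c_*a(j-1)\big)\Big).
\]
We fix $a$ so large that this is at most $e^{-j}$. Then $\|K_1\|_{X_m}\le2e^{-j_0}$, and $j_0$ is arbitrarily large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Let $\mathcal F_n$ be the set of $K\in X_m$ such that $\|\rho(0)\|\le n\|\rho\|_{L^2(Q_\omega)}$ for all solutions of \eqref{rho} on $[0,T]$. By the usual duality for \eqref{w}, the exactly controllable kernels form the set $\bigcup_n\mathcal F_n$. Each $\mathcal F_n$ is closed, and has empty interior by Proposition \ref{bad}. Proposition \ref{ac} and Baire's theorem conclude the proof.
\end{proof}

The conclusion of Theorem \ref{T2}(ii) also holds in $C^k([0,T];L^2(\Omega\times\Omega))$, $0\le k\le\infty$. Indeed, $X_m$ is continuously and densely embedded in these spaces, and the sets used above remain closed or $G_\delta$ there.

\section{Exact controllability with a well placed follower}\label{S4}

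\begin{proof}[Proof of Theorem \ref{T3}]
\textbf{Step 1: a finite dimensional space.} Let $W$ be the space of solutions of
\[
-\rho'+(A+\chi_{\Omega\setminus\omega}K^*)\rho=0\quad\text{on }[0,T)
\]
that vanish in $\omega$. It is finite dimensional by Proposition \ref{obs}, applied to the constant operator $B=K\chi_{\Omega\setminus\omega}$. It is invariant under $d/dt$, because the semigroup is analytic. Its elements are thus exponential polynomials in $t$, and they extend to solutions on $\R$ that vanish in $\omega$. So $W$ does not depend on $T$, is invariant under time translations, and is isomorphic to $W_0=\{\rho(0):\rho\in W\}\subset D(A)$.

\textbf{Step 2: choice of $\O$.} Let $u_1,\dots,u_d$ be a basis of $W_0$. These functions are independent on $\Omega\setminus\overline\omega$. Hence that set contains common Lebesgue points $x_1,\dots,x_d$ with $\det(u_i(x_l))\ne0$. The determinant of the means of the $u_i$ over small balls centred at the $x_l$ is then nonzero too. A mean over a ball is an average of means over spheres. By multilinearity, there are arbitrarily small balls centred at the $x_l$, with disjoint closures in $\Omega\setminus\overline\omega$, for which the determinant of the means over the boundary spheres is nonzero. Let $\O$ be their union. If $u\in W_0$ and $\chi_\O u\in H^1(\Omega)$, the trace of $u$ on each sphere vanishes. Therefore
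\begin{equation}\label{jump}
u\in W_0,\quad\chi_\O u\in H^1(\Omega)\quad\Longrightarrow\quad u=0.
\end{equation}

\textbf{Step 3: the follower's response is visible in $\omega$.} For $\rho\in W$, let $\psi_\rho$ solve
\[
\psi'+(A+K)\psi=-\chi_\O\rho\ \text{ on }(0,\infty),\qquad\psi(0)=0.
\]
It is analytic in $t>0$. We claim that $\rho=0$ if $\psi_\rho$ vanishes in $(0,\infty)\times\omega$.

First, if $u\in D(A)$ vanishes in $\omega$ and $|\zeta|\ge2$, then
\[
\|u\|\le C|\zeta|^{-1/2}\|(A+\zeta)u\|.
\]
If $\operatorname{Re}\zeta\le-|\zeta|/2$, this follows from \eqref{G} and $\|(A+\operatorname{Re}\zeta)u\|\le\|(A+\zeta)u\|$. Otherwise it follows from the spectral theorem.

The Laplace transform $\hat\rho$ is rational and tends to $0$ at infinity. Hence
\[
\hat\psi_\rho(\zeta)=-(\zeta+A+K)^{-1}\chi_\O\hat\rho(\zeta)
\]
is meromorphic in $\mathbb C$ with values in $D(A)$, and it vanishes in $\omega$ by analytic continuation. The last inequality gives $\|\hat\psi_\rho\|\le C|\zeta|^{-1/2}\|\hat\rho\|$ for large $|\zeta|$. So $\hat\psi_\rho$ has finitely many poles and, by Liouville's theorem, equals the sum of its principal parts. Thus $\psi_\rho$ is an exponential polynomial with coefficients in $D(A)$. In particular $\chi_\O\rho(0)=-\psi_\rho'(0)\in D(A)$, and \eqref{jump} proves the claim.

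\textbf{Step 4: choice of $\O_d$.} By Step 3 and induction on the dimension, there is a union $\O_d$ of at most $d$ arbitrarily small balls in $\omega$ such that $\psi_\rho=0$ in $(0,\infty)\times\O_d$ implies $\rho=0$. By analyticity, $(0,\infty)$ can be replaced with any interval $(0,T)$. The unit sphere of the finite dimensional space $\chi_\omega K^*W_0$ is compact. We can therefore take $|\O_d|$ so small that no nonzero element of this space vanishes outside $\O_d$.

Now let $\mu,T>0$ and $(\rho,\psi)\in\N$. Since $\rho=0$ in $\omega$ and $\O_d\subset\omega$, the first equation in \eqref{adj} gives $\chi_{\O_d}\psi=\chi_\omega K^*\rho$. Hence $\rho\in W$ and $\psi=\mu^{-1}\psi_\rho$. For each $t$, the element $\chi_\omega K^*\rho(t)$ of $\chi_\omega K^*W_0$ vanishes outside $\O_d$, so it is zero. Thus $\psi_\rho=0$ in $(0,T)\times\O_d$, and $\rho=\psi=0$. Exact controllability follows from Theorem \ref{T1}.
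\end{proof}

\end{document}
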